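# PRCP: Scheduling Energy Harvesting Sensors Near Full Load Without Battery Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center assigns $k$ channels to $m>k$ energy harvesting nodes with infinite batteries, and sees only whether each scheduled node transmitted. We ask how many packets this blindness must cost over $N$ slots when the energy density $D\le1$ is close or equal to 1. Harvests are integer valued, light tailed and i.i.d. over time, with rates bounded away from 0 and 1. Let $H=\min\{N,(1-D)^{-2}\}$. We give a policy, PRCP (*Probe–Refill–Cruise Policy*), which knows neither the rates nor the horizon. Its expected loss against the offline optimum is $O(1+\log H)$ if the total harvest per slot has variance bounded away from zero. For independent Bernoulli harvests, every blind policy loses $\Omega(\log H)$, even with known rates, and the earlier policy UROP loses $\Omega(\sqrt H)$. Without the variance condition, the minimax loss at $D=1$ is $\Theta(N^{1/3})$, and PRCP attains it. The constants depend on $m$ and on the assumed bounds on the harvest law.

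## I. Introduction

A sensor that lives on harvested energy can use a channel only when its battery is charged. Gul and Uysal-Biyikoglu [1] studied a fusion center (FC) that schedules such sensors without battery reports. Their policy, UROP, keeps a node on its channel until the node fails to transmit, and then moves on in cyclic order. For density $0<D<1$, they state the expected efficiency bound $1-2m/((1-D)DNk)$, which amounts to about $2m/(1-D)$ lost packets. They set aside $D=1$, because UROP obtains its information from idle slots and at full load there are none to spare.

This paper asks what that information really costs. *How many slots must a blind scheduler waste when there are none to spare?*

One line of earlier work treats the problem as a restless bandit and proves myopic policies optimal in special models; see [3]. The closest works are [1] and its continuation [2], which both analyze UROP. I know of no earlier bound for this model that is logarithmic near full load.

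A second line is the theory of polling. Exhaustive service is optimal in the models of [4] and [5], where the server sees the state of the queue it is serving. Here, finding a battery empty uses up a slot. For $k=1$, UROP therefore resembles polling with switchover times, which remain significant in heavy traffic [6]. Theorem 2 below is the expected counterpart of that fact and is included for comparison.

Three other ideas are related to the policy proposed here. Meyn [7] obtains logarithmic optimality gaps from safety stocks in fully observed networks. Luo and Zubeldia [8] show that infrequent, explicit queue reports suffice for heavy-traffic optimal load balancing. Stock that is observed only at zero appears in inventory theory [9].

For independent Bernoulli harvests and large $H$, the results compare as follows.

| Expected loss | $D<1$ and $N\ge(1-D)^{-2}$ | $D=1$ |
|---|---|---|
| UROP (Theorem 2) | $\Omega\left(\frac1{1-D}\right)$ | $\Omega(\sqrt N)$ |
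| Every blind policy (Theorem 3) | $\Omega\left(\log\frac1{1-D}\right)$ | $\Omega(\log N)$ |
| PRCP (Theorem 4) | $O\left(\log\frac1{1-D}\right)$ | $O(\log N)$ |

The intuition is as follows. With $x$ units stored, UROP wastes a slot every $O(x)$ slots. PRCP spreads the stock over all batteries and serves the nodes at their estimated rates, so that near full load about $x^2$ slots pass before a battery empties. Moreover, a wasted slot matters only if the optimum is not forced to waste it later. This leaves $O(1)$ costly slots for each dyadic value of $x$.

Section II gives the model, and Section III identifies the costly slots. Sections IV and V prove the lower bounds. Section VI presents and analyzes PRCP. Section VII treats the infinite horizon and constant total harvests. Section VIII concludes.

## II. System Model and Problem Formulation

There are $m$ data backlogged nodes and $1\le k<m$ channels. Batteries are infinite, lossless and initially empty. At the start of slot $t$, node $i$ harvests $A_i(t)\in\{0,1,2,\dots\}$ units, and the FC schedules $k$ distinct nodes. A scheduled node with energy spends one unit and sends one packet. A scheduled node without energy causes a *miss*. A policy is *blind* if it uses only past outcomes and its own random seed.

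Let $E_i(t)$ and $V_i(t)$ be the energy harvested and the packets sent by node $i$ through slot $t$. Its battery holds $B_i(t)=E_i(t)-V_i(t)$. The $\sigma$-field $\mathcal F_t$ is generated by the seed and the harvests through slot $t$.

Fix a rational $\delta\in(0,1/2]$. We always assume (A1), and we assume (A2) where stated.

- **(A1)** The vectors $(A_i(t))_{i\le m}$ are i.i.d. over $t$, with any dependence between nodes. The rates $\lambda_i=\mathbb EA_i(1)$ lie in $[\delta,1-\delta]$, and $\mathbb Ee^{\delta A_i(1)}\le1/\delta$. The *density* $D=\frac1k\sum_i\lambda_i$ is at most 1.
- **(A2)** $\operatorname{Var}\sum_iA_i(1)\ge\delta$.

Independent Poisson or Bernoulli harvests with such rates satisfy both. We call the latter *the Bernoulli case*.

Let $V^*$ be the largest throughput through slot $N$ of a schedule that knows all harvests. The *loss* of a policy is
$$R=V^*-\sum_iV_i(N).$$
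Put $\varepsilon=k(1-D)$ and $H=\min\{N,(1-D)^{-2}\}$, so that $\varepsilon\le k/\sqrt H$. Define
$$M_i(t)=E_i(t)-\lambda_it,\qquad M=\sum_iM_i,\qquad S(t)=\sum_iE_i(t)-kt=M(t)-\varepsilon t.$$
If $W(t)$ counts the misses through slot $t$, the total stored energy is
$$Q(t)=\sum_iB_i(t)=S(t)+W(t).\tag{1}$$

Positive constants $c,C$ depend only on $m$ and $\delta$, and $C_p$ also depends on $p$. For $J=(s,t]$ write
$$\operatorname{osc}J=\max_i\max_{u,v\in[s,t]}|M_i(u)-M_i(v)|,$$
and for $s\ge1$ write $\Delta(s)=\max_i\sup_{u\ge s}|M_i(u)|/u$. We use three standard facts.

**(F1)** $\|\operatorname{osc}J\|_p\le C_p\sqrt{|J|}$ and $\|\Delta(s)\|_p\le C_p/\sqrt s$. The first follows from the Doob and Rosenthal inequalities. The second follows by summing over dyadic ranges of $u$.

**(F2)** If i.i.d. variables have mean at most $-c$ and bounded central moments of every order, the supremum of their partial sums has bounded moments of every order. Indeed, it exceeds $y$ with probability at most $\sum_jC_pj^{p/2}(y+cj)^{-p}$.

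**(F3)** In the Bernoulli case, fix a nonempty open set of continuous paths $[0,1]\to\mathbb R^m$ starting at 0. For large $n$, the interpolated path $(M_i(n\,\cdot)/\sqrt n)_i$ lies in it with probability bounded below, uniformly in the rates. This follows from the functional central limit theorem for triangular arrays, compactness of the set of rates, and the full support of Brownian motion.

## III. Scheduling Capacity and Charged Misses

Let $L=-\min_{0\le t\le N}S(t)$, and let $\tau$ be the last time this minimum is attained. Put $Q^*(t)=S(t)-\min_{s\le t}S(s)$. Then $\tau$ is the last zero of $Q^*$ in $[0,N]$.

**Theorem 1 (Capacity):** *$V^*\le kN-L$, with equality if every harvest is 0 or 1.*

***Proof of Theorem 1:*** For every $u$, at most $\sum_iE_i(u)+k(N-u)=kN+S(u)$ packets can be sent. This gives the inequality.

For equality, $V^*$ is the maximum flow in the network with the following arcs:

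- source $\to(i,t)$, of capacity $A_i(t)$;
- $(i,t)\to(i,t+1)$, of infinite capacity;
- $(i,t)\to t$, of capacity 1;
- $t\to$ sink, of capacity $k$.

In a finite cut, there are times $t_i$ such that $(i,t)$ is on the source side exactly when $t>t_i$. Let $u$ be the $k$th smallest $t_i$. The cut has capacity at least
$$\sum_iE_i(t_i)+\sum_{t=1}^N\min\{k,\#\{i:t_i<t\}\}=\sum_i\big[E_i(t_i)+(u-t_i)^+\big]+k(N-u).$$
When harvests are at most 1, the $i$th bracket is at least $E_i(u)$. So the capacity is at least $kN+S(u)\ge kN-L$. ∎

*Definition 1 (Charged miss):* Number the misses through slot $N$ chronologically. Those numbered above $L$ are *charged*. By (1), their number is $W(N)-L=Q(N)-Q^*(N)$.

**Lemma 1:**

*(i) $R$ is at most the number of charged misses, with equality for 0/1 harvests.*

*(ii) A charged miss in slot $t$ satisfies $Q(t)>S(t)+L\ge0$.*

*(iii) At most $q$ charged misses occur in slots with $Q(t)\le q$.*

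*(iv) Every miss in $(\tau,N]$ is charged. For 0/1 harvests, $Q(t)\le Q^*(t)+R$ on $[\tau,N]$.*

***Proof of Lemma 1:*** The policy sends $kN-W(N)$ packets, so (i) follows from Theorem 1. If miss number $L+j$ occurs in slot $t$, then $Q(t)\ge S(t)+L+j\ge j$ by (1). This gives (ii) and (iii). Finally, $W(\tau)\ge-S(\tau)=L$, and $Q(t)-Q^*(t)=W(t)-L$ on $[\tau,N]$. ∎

## IV. Loss of Exhaustive Policies

A policy is *exhaustive* if every node that transmits is scheduled again in the next slot. UROP is exhaustive. Put $h_0=\lfloor H/2\rfloor$.

**Lemma 2:** *In the Bernoulli case with $H\ge C$, the event*
$$\Omega=\{Q^*(t)\ge\sqrt H\text{ for all }t\in[N-h_0,N]\}$$
*has probability at least a constant $p_0>0$. On this event, $\tau<N-h_0$.*

***Proof of Lemma 2:*** For these $t$,
$$Q^*(t)\ge S(t)-S(N-2h_0)\ge M(t)-M(N-2h_0)-k\sqrt H.$$
Apply (F3) to the last $2h_0$ slots. ∎

**Theorem 2 (Loss of UROP):** *In the Bernoulli case with $H\ge C$, every exhaustive policy has $\mathbb ER\ge c\sqrt H$.*

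***Proof of Theorem 2:*** The variable $Q^*(t)$ has the law of $\max_{s\le t}S(s)$. Its mean is at most $C\sqrt t$ by (F1), and at most $\operatorname{Var}M(1)/(2\varepsilon)$ by Kingman's bound [11]. Hence $\mathbb EQ^*(N-h_0)\le C\sqrt H$.

By Markov's inequality, with probability at least $p_0/2$ the event $\Omega$ holds and both $Q^*(N-h_0)$ and $\operatorname{osc}(N-h_0,N]$ are at most $C\sqrt H$. Work on this event, and suppose that $R\le\sqrt H$. Lemma 1(iv) gives $Q\le C\sqrt H$ on $[N-h_0,N]$.

During a run of $\ell$ slots in this interval without a miss, the same nodes transmit throughout. The energy balance of one of them gives $\ell\le C\sqrt H+(1-\delta)\ell$, so $\ell\le C\sqrt H$. The interval therefore contains at least $c\sqrt H$ misses, all charged. Thus $R\ge c\sqrt H$ on the whole event. ∎

## V. A Lower Bound for All Blind Policies

**Lemma 3 (Forced miss):** *For every blind policy and all $t,n$, there is an $\mathcal F_t$-measurable node $i$ such that $M_i(t+n)-M_i(t)<-Q(t)$ implies a miss in $(t,t+n]$.*

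***Proof of Lemma 3:*** Simulate the next $n$ slots, reporting a success for every attempt. Since $kn\ge\sum_i\lambda_in$, some node $i$ is scheduled at least $\lambda_in$ times. If no miss occurs, the simulation is the actual schedule, and
$$0\le B_i(t+n)\le Q(t)+M_i(t+n)-M_i(t).\qquad∎$$

**Theorem 3 (Price of blindness):** *In the Bernoulli case with $H\ge C$, every blind policy has $\mathbb ER\ge c\log H$, even if it knows $N$ and the rates.*

***Proof of Theorem 3:*** We may assume that $\mathbb ER\le p_0H^{1/4}/2$. Let $x$ be a power of 8 with $H^{1/4}\le x\le\sqrt H/(8k)$, and put $n=x^2$. Then $x\ge m$, $n\le h_0$ and $\varepsilon n\le x/8$.

Call $t$ an *upcrossing* if it is the first time since the preceding zero of $Q^*$ at which $Q^*\ge x$. At such a time $Q^*(t)\le2x$. Let $I_t\in\mathcal F_t$ be the event that $t$ is an upcrossing and $Q(t)\le3x$.

There is at most one upcrossing in $(\tau,N]$, so the events $I_t\cap\{\tau<t\}$, $t\le N$, are disjoint. On $\Omega\cap\{R\le x\}$, one of them occurs with $t\le N-n$, by Lemma 1(iv). Therefore
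$$\sum_{t\le N-n}\mathbb P(I_t,\ \tau<t)\ge p_0-\mathbb ER/x\ge p_0/2.\tag{2}$$

Take $i$ from Lemma 3, and let $\Gamma_t$ be the event that
$$M_i(t+n)-M_i(t)<-3x,\qquad \max_{t\le s\le t+n}|M(s)-M(t)|<\tfrac38x,\qquad M(t+n)-M(t)>\tfrac18x.$$
Since $m\ge2$, (F3) gives $\mathbb P(\Gamma_t\mid\mathcal F_t)\ge p_1$ for a constant $p_1>0$. On $I_t\cap\Gamma_t$:

- a miss occurs in $(t,t+n]$;
- $Q^*$ stays in $[x/2,5x/2]$ during $[t,t+n]$;
- $Q^*(t+n)\ge Q^*(t)$.

The function $\psi(q,u)=\mathbb P(q+S(s)>0\text{ for all }s\le u)$ is nondecreasing in $q$ and nonincreasing in $u$. Conditioning first on $\mathcal F_{t+n}$, we obtain on $I_t$
$$\mathbb P(\Gamma_t,\ \tau<t\mid\mathcal F_t)\ge p_1\psi(Q^*(t),N-t)=p_1\mathbb P(\tau<t\mid\mathcal F_t).$$
By (2), with probability at least $p_0p_1/2$ a charged miss occurs while $Q^*\in[x/2,5x/2]$. These ranges are disjoint for different powers of 8, and there are at least $c\log H$ choices of $x$. Lemma 1(i) completes the proof. ∎

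## VI. An Order-Optimal Blind Policy

### A. Probe–Refill–Cruise Policy (PRCP)

PRCP uses only $m$, $k$ and $\delta$. It relies on proportionate-fair scheduling [10]. For rational $r\in[0,1]^m$ with $\sum_ir_i=k$, that result provides a schedule with $k$ nodes per slot in which, for every $\ell$, the number of turns of node $i$ in the first $\ell$ slots differs from $r_i\ell$ by less than 1. *Serving at rates $r$* means running this schedule. Its error on any interval is less than 2.

The FC keeps estimates $\hat\lambda_i\in[\delta,1-\delta]$, initially $1/2$. Their sum is $\hat\Lambda$. They determine the *nominal rates*
$$\rho_i=\begin{cases}k\hat\lambda_i/\hat\Lambda,&\hat\Lambda\ge k,\\[2pt] \hat\lambda_i+(1-\hat\lambda_i)\dfrac{k-\hat\Lambda}{m-\hat\Lambda},&\hat\Lambda<k.\end{cases}$$
These sum to $k$ and lie in $[\delta/m,1-\delta/m]$.

*Mode $i$* serves node $i$ at rate 1, and each $j\ne i$ at rate $\rho_j-g_{ij}$, where
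$$g_{ij}=\rho_j\frac{1-\rho_i}{k-\rho_i}.$$
Since $\sum_{j\ne i}g_{ij}=1-\rho_i$, these rates also sum to $k$. With $\gamma=\delta^2/(2m^3)$, we have $2\gamma\le g_{ij}\le\rho_j$.

PRCP repeats an *epoch* of $m+2$ *phases*.

1. **Probes.** For $i=1,\dots,m$, use mode $i$ until node $i$ misses, say in slot $u$. Then set $\hat\lambda_i$ to the point of $[\delta,1-\delta]$ nearest to $V_i(u)/u$.
2. **Refill.** Let $d$ be the total length of probes $2,\dots,m$. Use mode 1 for $\lfloor\gamma d/2\rfloor$ slots, stopping early if node 1 misses.
3. **Cruise.** If $s$ slots have elapsed in all, serve at rates $\rho$ until some node misses or slot $2s$ ends.

At a miss, $V_i(u)=E_i(u)$. Each probe therefore reveals the exact total harvest of its node.

### B. Loss of PRCP over a Finite Horizon

Let $e(t)=\max_i|\hat\lambda_i-\lambda_i|$ at the end of slot $t$. Since $|\rho_i-\hat\lambda_i|\le|k-\hat\Lambda|$, the nominal rates in slot $t+1$ satisfy
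$$|\rho_i-\lambda_i|\le\varepsilon+(m+1)e(t).\tag{3}$$
If $J=(s,t]$ lies in one phase, with rates $r$, then
$$(\lambda_j-r_j)|J|-\operatorname{osc}J-2\ \le\ B_j(t)-B_j(s)\ \le\ (\lambda_j-r_j)^+|J|+\operatorname{osc}J+2.\tag{4}$$
The left inequality holds because a node sends at most one packet per turn. For the right one, take the energy balance from the last miss of $j$ in $J$, or from $s$ if there is none.

**Lemma 4 (Estimates):** *For $a\ge1$, $\|\sup_{t\ge a}e(t)\|_p\le C_p/\sqrt a$.*

***Proof of Lemma 4:*** Put $C_0=(3/\delta)^{m+2}$. Since $e\le1$, we may assume that $s=\lfloor a/C_0\rfloor\ge1$.

Suppose that $\Delta(s)\le\delta/2$. If node $i$ transmits throughout $(u,v]$ with $v\ge s$, then $v-u\le E_i(v)\le(1-\delta/2)v$, so $v\le2u/\delta$. A refill or cruise that starts after slot $u$ lasts at most $u$ slots. Thus any phase that starts after slot $u$ ends by slot $(3/\delta)\max\{u,s\}$.

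The phase containing slot $s$ and the next $m+1$ phases therefore end in $[s,a]$, and they include a probe of every node. Hence $e(t)\le\Delta(s)$ for all $t\ge a$.

If instead $\Delta(s)>\delta/2$, use $e\le1$. In both cases $\sup_{t\ge a}e(t)\le(2/\delta)\Delta(s)$, and (F1) applies. ∎

**Lemma 5 (Crude stability):** *If $\varepsilon>0$, then $\|Q(t)\|_p\le C_p\varepsilon^{-2}$ for all $t$.*

***Proof of Lemma 5:*** Put $\kappa=\delta\varepsilon/(4m)$. Let $T$ be the least time from which $e\le\kappa$ holds forever. Lemma 4 gives $\|T\|_p\le C_p\varepsilon^{-2}$. After $T$ we have $k-\hat\Lambda\ge\varepsilon/2$, so $\rho_i\ge\hat\lambda_i+2\kappa\ge\lambda_i+\kappa$.

Let $J=(s,t]$ lie in one phase, with $s\ge T$. We claim that
$$Q(t)-Q(s)\le-\kappa|J|+m(\operatorname{osc}J+2).\tag{5}$$
In a cruise this follows from (1), as at most $k$ misses occur. In mode $i$, node $i$ misses at most once, so its battery changes by at most $(\lambda_i-1)|J|+\operatorname{osc}J+1$. For $j\ne i$, apply (4) with $(\lambda_j-r_j)^+\le g_{ij}$. The drifts sum to at most $\lambda_i-\rho_i\le-\kappa$, which proves (5).

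Divide time into blocks $J_l=((l-1)b,lb]$, and set
$$\xi_l=2m(m+2)(\operatorname{osc}J_l+2)-\kappa b.$$
Consider a block with $(l-1)b\ge T$.

- If it starts with $Q>kb$, it cannot contain an epoch, because an epoch empties each battery once. So it meets at most $2(m+2)$ phases, and (5) bounds the change in $Q$ by $\xi_l$.
- Otherwise, $Q(lb)\le2kb+m\operatorname{osc}J_l\le3kb+\xi_l$.

With $l_0=\lceil T/b\rceil$, iteration gives, for $l\ge l_0$,
$$Q(lb)\le\max\{Q(l_0b),3kb\}+\max_{0\le j\le l}(\xi_{j+1}+\dots+\xi_l).$$
Choose $b=\lceil C\varepsilon^{-2}\rceil$ with $C$ so large that $\mathbb E\xi_l\le-\sqrt b$. By (F1) and (F2), applied to $\xi_l/\sqrt b$, the last maximum has $L^p$ norm at most $C_p\sqrt b$.

Up to time $l_0b$, we have $Q\le m(1+\Delta(1))(T+b)$. Within any block, $Q$ rises by at most $kb+m\operatorname{osc}J_l$. Both quantities have $L^p$ norm at most $C_p\varepsilon^{-2}$. ∎

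For a power of two $n$, put $x_n=\sqrt n+\varepsilon n$. For $a\in\{n,2n,\dots\}$, consider the *window* $(a,a+n]$ and define:

- $X_{n,a}$, the number of misses in slots $t$ of the window with $Q(t)\ge x_n$;
- $G=\sqrt n\max\{e(a),\max_i|M_i(a)|/a\}$;
- $Z$, the least number $\ge1$ such that $\operatorname{osc}J\le Z(n|J|)^{1/4}$ for all subintervals $J$ of the window.

The variable $G$ is $\mathcal F_a$-measurable, and $Z$ is independent of $\mathcal F_a$. Moreover,
$$\mathbb EG^8\le C(n/a)^4,\qquad\|Z\|_p\le C_p.\tag{6}$$
The first bound follows from Lemma 4 and (F1). For the second, cover any $J$ by at most two adjacent dyadic blocks of the window, each shorter than $2|J|$. Summing (F1) over all dyadic blocks gives $\mathbb EZ^p\le C_p\sum_{j\ge0}2^j2^{-jp/4}$, which is finite for $p>4$.

**Lemma 6 (Few misses per window):** *If $\varepsilon\le\gamma/2$, then $\mathbb E[X_{n,a}^2\mid\mathcal F_a]^{1/2}\le C(1+G^8)$.*

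***Proof of Lemma 6:*** Write $x=x_n$, $X=X_{n,a}$, $Y=G+Z$ and $\theta=\gamma^2/(64m^2)$. Call a phase *accurate* if $|\rho_i-\lambda_i|\le\gamma$ for all $i$. In an accurate phase in mode $i$, every $j\ne i$ has $\lambda_j-r_j\ge\gamma$.

***i. Number of phases.*** Suppose that $n>(Y/\theta)^4$, and put $h=\lfloor n(\theta/Y)^4\rfloor$.

Every estimate used in the window has error at most $Y/\sqrt n$. Indeed, it was either held at time $a$, or computed at a time $u$ in the window, where $|M_i(u)|/u\le(|M_i(a)|+Z\sqrt n)/a$. Since $Y/\sqrt n\le\theta^2$, (3) shows that every phase meeting the window is accurate. Also, for every subinterval $J$ with $|J|\le h$,
$$\operatorname{osc}J\le\theta x,\qquad\varepsilon|J|\le\theta x,\qquad|\rho_i-\lambda_i||J|\le\theta x,\qquad2\le\theta x.\tag{7}$$

Let $t$ be a slot of the window with $Q(t)\ge x$. We claim that $J=(t,\min\{t+h,a+n\}]$ contains no complete epoch. Suppose that it does, and let the last probe of that epoch end at time $v$.

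By (1) and (7), $Q(v)\ge x-(m+1)\theta x\ge x/2$. Every battery was empty at some time in $[v-d,v]$, so $Q(v)\le m(d+\theta x)$. Hence $d\ge x/(4m)$.

Applying (4) to probes $2,\dots,m$ gives
$$B_1(v)\ge\gamma d-2m\theta x\ge\frac{\gamma d}2+\frac{\gamma x}{16m}.$$
So the refill runs for its full length and leaves node 1 with at least $\gamma x/(16m)$. By (4), it leaves every other node with at least
$$\gamma\lfloor\gamma d/2\rfloor-2\theta x\ge\frac{\gamma^2x}{16m}=4m\theta x.$$

Within $J$, the cruise lowers each battery by at most $3\theta x$, by (4) and (7). So it has no miss in $J$. Its deadline exceeds $2a\ge a+n$. The epoch therefore cannot end in $J$, which proves the claim.

It follows that the part of $[t,t+h]$ inside the window meets at most two epochs. The misses counted by $X$ are covered by at most $\lceil n/(h+1)\rceil$ such intervals. They thus lie in $K\le CY^4$ phases, all accurate.

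***ii. Misses per phase.*** Now drop the assumption on $Y$. Let $\nu_1<\nu_2<\cdots$ be the slots in which an accurate phase has its first miss counted by $X$. These are stopping times. Let $\Phi_l$ be the number of misses in that phase from slot $\nu_l$ on, with $\Phi_l=0$ if $\nu_l$ does not exist.

In a cruise, $\Phi_l\le k$. In mode $i$, the energy balance of each $j\ne i$ from $\nu_l$ to its last miss in the phase gives
$$\Phi_l\le k+1+\sum_{j\ne i}\Big(2+\sup_{u\ge0}\big[M_j(\nu_l)-M_j(\nu_l+u)-\gamma u\big]\Big).$$
The strong Markov property and (F2) yield $\mathbb E[\Phi_l^4\mid\mathcal F_a]\le C$. Hence $\Phi=\sup_l\Phi_l/l$ satisfies $\mathbb E[\Phi^4\mid\mathcal F_a]\le C\sum_l l^{-4}\le C$.

If $n>(Y/\theta)^4$, then $X\le\Phi_1+\dots+\Phi_K\le K^2\Phi$. Otherwise, $X\le kn\le CY^4$. In both cases $X\le CY^8(1+\Phi)$. The Cauchy–Schwarz inequality and (6) finish the proof. ∎

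The next lemma concerns only the harvests. Define
$$\mathcal P_t(y)=\Big\{S(t)-\min_{s\le t}S(s)\le y\Big\},\qquad\mathcal U_t(y)=\Big\{S(t)-\min_{t\le s\le N}S(s)\le y\Big\},$$
where $\mathcal U_t(y)$ is the sure event if $t>N$.

**Lemma 7 (Few windows near the minimum):** *Assume (A2). There is a power of two $n_0\le C$ such that, for $n\ge n_0$, integers $w\ge1$ and $y=wx_n$,*
$$\sum_{a\in\{n,2n,\dots\},\ a<N}\mathbb P(\mathcal P_a(y))\,\mathbb P(\mathcal U_{a+n}(y))\le Cw^2.$$

***Proof of Lemma 7:*** Put $n'=4w^2n$, so that $2y\le\sqrt{n'}+\varepsilon n'$. For $n_0$ large, the Berry–Esseen theorem and (A2) give
$$\mathbb P(S(n')<-2y)\ge\mathbb P(M(n')<-\sqrt{n'})\ge c.$$
For multiples $t$ of $n$ in $[n',N]$, let
$$\mathcal K_t=\mathcal P_{t-n'}(y)\cap\{S(t)-S(t-n')<-2y\}\cap\mathcal U_t(y).$$
These three events are independent. On $\mathcal K_t$, every $s\le t-n'$ has $S(s)>S(t)+y$, so $\mathcal U_s(y)$ fails. Thus at most $4w^2$ of the events $\mathcal K_t$ occur together, and
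$$c\sum_t\mathbb P(\mathcal P_{t-n'}(y))\,\mathbb P(\mathcal U_t(y))\le4w^2.$$
By time reversal, $\mathbb P(\mathcal P_a(y))=\mathbb P(\max_{s\le a}S(s)\le y)$, which is nonincreasing in $a$. Taking $t=a+n$ therefore bounds all terms of the required sum except at most $4w^2+1$. Each remaining term is at most 1. ∎

**Theorem 4 (Loss of PRCP):** *Under (A1) and (A2), for every $N\ge1$, PRCP satisfies*
$$\mathbb ER\le\mathbb E[Q(N)-Q^*(N)]\le C(1+\log H).$$

***Proof of Theorem 4:*** We bound the expected number of charged misses. If $\varepsilon>\gamma/2$, it is at most $\mathbb EQ(N)\le C$ by Lemma 5. Assume from now on that $\varepsilon\le\gamma/2$.

By Lemma 1(iii), at most $kn_0+x_{n_0}\le C$ charged misses occur in slots with $t\le n_0$ or $Q(t)<x_{n_0}$. Give each other charged miss a *scale*: the largest power of two $n<t$ with $x_n\le Q(t)$. Then $n_0\le n<N$.

***i. Each scale costs at most $C$.*** A miss of scale $n$ has either $t\le2n$ or $Q(t)<x_{2n}\le2x_n$.

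Misses of the first kind are counted by $X_{n,n}$, whose mean is at most $C$ by Lemma 6 and (6).

A miss of the second kind has $S(t)+L\le2x_n$, by Lemma 1(ii). Let $(a,a+n]$ be its window, and put $z=\lfloor Z\rfloor$. On $[a,a+n]$, the walk $S$ varies by at most $mZ\sqrt n+\varepsilon n\le2mzx_n$. Hence $\mathcal P_a(y_z)$ and $\mathcal U_{a+n}(y_z)$ both hold, where $y_z=3mzx_n$. The number of these misses is therefore at most
$$\sum_{z\ge1}\sum_{a<N}X_{n,a}\,1\{Z\ge z\}\,1_{\mathcal P_a(y_z)}\,1_{\mathcal U_{a+n}(y_z)}.$$

The last indicator is independent of $\mathcal F_{a+n}$, and hence of the other factors. By Lemma 6, (6) and Cauchy–Schwarz,
$$\mathbb E[X_{n,a}1\{Z\ge z\}\mid\mathcal F_a]\le C(1+G^8)z^{-4}.$$
Using (6) and Lemma 7, the double sum has mean at most
$$C\sum_{z\ge1}z^{-4}\sum_{a<N}\Big[\mathbb P(\mathcal P_a(y_z))\,\mathbb P(\mathcal U_{a+n}(y_z))+(n/a)^4\Big]\le C\sum_{z\ge1}z^{-2}\le C.$$
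Summing over the scales gives the bound $C(1+\log N)$.

***ii. Large scales when $\varepsilon>0$.*** Consider a charged miss in slot $t=N-u$, with $u\ge1$ and $Q(t)\ge\varepsilon^{-5}$. By Lemma 1(ii),
$$Q(t)\ge S(t)-S(N)=\varepsilon u-(M(N)-M(t)).$$
By Lemma 5 and (F1), the probability of such a miss is bounded by each of
$$\mathbb P(Q(t)\ge\varepsilon^{-5})\le C\varepsilon^{12}$$
and
$$\mathbb P(Q(t)\ge\varepsilon u/2)+\mathbb P(M(u)\ge\varepsilon u/2)\le C(\varepsilon^3u)^{-4}.$$
It is thus at most their geometric mean, $Cu^{-2}$. A slot has at most $k$ misses, so these misses, together with those of slot $N$, contribute at most $C$.

All remaining scales satisfy $n\le x_n^2\le\varepsilon^{-10}$. Hence $n\le\min\{N,\varepsilon^{-10}\}\le H^5$, and there are at most $C(1+\log H)$ of them. ∎

## VII. Extensions to the Infinite Horizon and to Constant Total Harvests

By Theorem 1, every schedule leaves at least $Q^*(N)$ units in the batteries. Under (A1) and (A2) with $D<1$, Theorem 4 gives
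$$\sup_N\mathbb E[Q(N)-Q^*(N)]\le C\Big(1+\log\frac1{1-D}\Big).$$
For $D$ near 1 and large $N$, we also have $\mathbb EQ^*(N)\ge c/(1-D)$, by the Berry–Esseen theorem applied to the last $\lceil\varepsilon^{-2}\rceil$ slots. If the batteries are read as queues, PRCP is therefore heavy-traffic optimal for mean total backlog, although it receives no queue-length reports.

Assumption (A2) was used only in Lemma 7. Without it, the answer changes.

**Theorem 5 (Cube-root law):** *Let $D=1$.*

*(i) Under (A1) alone, PRCP has $\mathbb ER\le CN^{1/3}$.*

*(ii) Suppose that in each slot a uniformly random set of $k$ nodes harvests one unit each, independently over slots. Then every blind policy has $\mathbb ER\ge cN^{1/3}$ for $N\ge C$.*

***Proof of Theorem 5:***

*(i)* Let $n$ be the least power of two with $n\ge N^{2/3}$. By Lemma 1(iii), at most $\sqrt n$ charged misses have $Q(t)<\sqrt n$. Any other charged miss after slot 1 is counted by some $X_{n,a}$ with $a<N$, or by some $X_{n',n'}$ with $n'<n$ a power of two. Each of these has mean at most $C$, by Lemma 6 and (6). Hence
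$$\mathbb ER\le\sqrt n+k+C(N/n+\log n)\le CN^{1/3}.$$

*(ii)* Here $S\equiv0$, so $Q(t)=W(t)\le W(N)=R$ for $t\le N$. Put $x=\lceil N^{1/3}\rceil$, and take $\lfloor N/x^2\rfloor$ disjoint intervals $(a,a+x^2]$. By Lemma 3 and the central limit theorem, each contains a miss with probability at least
$$c\,\mathbb P(Q(a)\le x)\ge c(1-\mathbb ER/x).$$
Thus either $\mathbb ER\ge x/2$ or $\mathbb ER\ge\frac c2\lfloor N/x^2\rfloor$. ∎

**Remark 1 (Same marginals, three prices):** Let every harvest be Bernoulli with mean $k/m$. The optimal expected blind loss is $\Theta(\log N)$ if the nodes are independent, and $\Theta(N^{1/3})$ in the model of Theorem 5(ii).

It is zero if all nodes harvest simultaneously. In that case, schedule the $k$ nodes that have sent the fewest packets. The batteries then differ by at most 1, so every miss leaves $Q=0$ and is uncharged by Lemma 1(ii).

## VIII. Conclusion

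The loss of order $1/(1-D)$ in [1] can be avoided by giving up exhaustive service. Over harvests satisfying (A1) and (A2), the minimax price of blindness is $\Theta(\log\min\{N,(1-D)^{-2}\})$ as this minimum grows. Under (A1) alone, it is $\Theta(N^{1/3})$ at full load. One policy attains both rates without knowing the harvest law or the horizon.

The constants have not been optimized, and their best dependence on $m$ remains open. The proofs do not cover Markov harvests, finite batteries, or nodes that harvest at rate 1 or more.

## References

[1] O. M. Gul and E. Uysal-Biyikoglu, "UROP: A simple, near-optimal scheduling policy for energy harvesting sensors," arXiv:1401.0437, 2014.

[2] O. M. Gul and M. Demirekler, "Asymptotically throughput optimal scheduling for energy harvesting wireless sensor networks," *IEEE Access*, vol. 6, pp. 45004–45020, 2018.

[3] P. Blasco and D. Gündüz, "Multi-access communications with energy harvesting: A multi-armed bandit model and the optimality of the myopic policy," arXiv:1501.00329, 2015.

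[4] Z. Liu, P. Nain and D. Towsley, "On optimal polling policies," *Queueing Systems*, vol. 11, 1992.

[5] A. Mohan, A. Chattopadhyay, S. V. Vatsa and A. Kumar, "A low-delay MAC for IoT applications: Decentralized optimal scheduling of queues without explicit state information sharing," arXiv:2105.11213, 2021.

[6] E. G. Coffman, A. A. Puhalskii and M. I. Reiman, "Polling systems in heavy traffic: A Bessel process limit," *Mathematics of Operations Research*, vol. 23, 1998.

[7] S. P. Meyn, "Dynamic safety-stocks for asymptotic optimality in stochastic networks," *Queueing Systems*, vol. 50, pp. 255–297, 2005.

[8] Y. Luo and M. Zubeldia, "Heavy-traffic optimality of skip-the-longest-queues in heterogeneous service systems," arXiv:2503.02982, 2025.

[9] A. Bensoussan, M. Çakanyıldırım and S. P. Sethi, "Partially observed inventory systems: The case of zero-balance walk," *SIAM Journal on Control and Optimization*, vol. 46, 2007.

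[10] S. K. Baruah, N. K. Cohen, C. G. Plaxton and D. A. Varvel, "Proportionate progress: A notion of fairness in resource allocation," *Algorithmica*, vol. 15, 1996.

[11] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.
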